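# Can a forgotten dither break the dependency in distributed detection?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hanna, Li, Fragouli and Diggavi asked whether sensors can make their observations conditionally independent by exchanging one short message each. Their messages are deterministic, and no finite length suffices for correlated nondegenerate Gaussian observations. We determine how far this improves when the sensors share a random dither and discard it after the exchange. For two sensors with positive densities, we characterize when variable-length messages give exact independence. For nondegenerate Gaussian observations of total dimension $n$ whose covariance is common to all hypotheses, we achieve exact independence with messages whose joint entropy, given the hypothesis, is within $n\log n+8n$ bits of that of the best hidden variable. For two correlated scalar sensors of this kind, fixed-length messages reach residual dependency $\varepsilon$ with $\Theta(\log\log(1/\varepsilon))$ bits, while deterministic ones need $\Omega(\log(1/\varepsilon))$. For positive densities on a cube whose interaction term is common to all hypotheses, we find the sharp smoothness threshold for exact independence.**

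## I. Introduction

Several sensors observe $\mathbf x_1,\dots,\mathbf x_N$ and report to a fusion center, which must identify a hypothesis $C$. The design of such systems is well understood when the observations are independent given $C$ [2]. It is much harder otherwise, even for a known signal in correlated Gaussian noise [3].

Hanna, Li, Fragouli and Diggavi [1] proposed a reduction to the independent case. Each sensor first announces a short message $g_i(\mathbf x_i)$, chosen so that the observations are independent given $C$ and the messages. They showed that this succeeds exactly when the density satisfies a four-point product identity on every cell of the quantizer. A correlated Gaussian density violates that identity on every cell of positive volume. Their quantizers can therefore reduce its dependency but cannot remove it.

We show that this obstacle comes from the messages being deterministic. Let the messages also depend on a shared dither, which is then forgotten. Conditioning on such messages creates a new dependency among the observations, and it can be designed to cancel the original one exactly.

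**Contributions.**

- For two sensors with positive densities, we prove that finite messages of variable length can break the dependency if and only if two conditions hold. The log-density must be an inner product of local features, and the likelihood ratios must factor on a countable grid (Theorem 1).
- For nondegenerate Gaussian observations, breaking is possible if and only if the hypotheses share the cross-sensor blocks of the precision matrix. With a common covariance, our joint message entropy is optimal up to a term depending only on the dimension (Theorem 2).
- For two correlated scalar Gaussian sensors with a common covariance, the dither reduces the required fixed message length exponentially. We prove a lower bound of the same order (Theorem 3).
- For an interaction on a cube that is common to the hypotheses, smoothness above $\frac12(n-\max_i n_i)$ always suffices, and smoothness equal to this value does not, even with interaction among the sensors (Theorem 4). Here $n_i$ is the dimension of $\mathbf x_i$ and $n=\sum_i n_i$.

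**Related Work.** Chen, Chen and Varshney [4] study detection when a hidden variable makes the observations independent. The least entropy of such a variable is the common entropy of [5]. The closest result to Theorem 2 is due to Li and El Gamal [6]. For $n$ scalar variables with a log-concave density, they construct a hidden variable within $n^2\log e+9n\log n$ bits of the dual total correlation, or 24 bits when $n=2$. Yu [7] determined the optimal block rate for a Gaussian pair. These works do not require the sensors to produce the hidden variable from their separate observations, and in our result they do so in one round. Tyagi [8] studies variables produced by interactive public discussion, for finite alphabets and without a hidden dither.

Several of our tools are borrowed. That forgetting can reduce conditional dependence underlies intrinsic information [9]. Lemma 1 is a distributed implementation of the Edwards–Sokal auxiliary variables [10]. Lemma 2 uses masking as in private simultaneous messages [11]. The inner-product functions in Theorem 1 are the local Schur multipliers of [12]. The exponent in Theorem 4 parallels Bernstein's theorem on absolutely convergent Fourier series, and our counterexample uses the random-sign method [13].

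## II. System Model and Objective

Entropies and $\log$ are in bits. A *product* is a function $\prod_i u_i(\mathbf x_i)$ with measurable $u_i\ge0$. A *rectangle* is a measurable set $\prod_iA_i$. A *grid* is a product of countable measurable partitions, one per sensor. Identities between densities hold almost everywhere (a.e.). The positive constants $c,K$ may change from line to line.

**Classical system model.** There are $N\ge2$ sensors, and sensor $i$ observes $\mathbf x_i$ in a Borel set $\mathcal X_i\subseteq\mathbb R^{n_i}$. The hypotheses $C_1,\dots,C_M$ have positive priors. Under $C_j$, the vector $\mathbf x$ has a known density $f_j>0$ on $\prod_i\mathcal X_i$, with respect to a fixed product of $\sigma$-finite measures. In Sections IV and V this is Lebesgue measure.

**Our system model.** The sensors share a *dither* $S$, uniform on $[0,1]$ and independent of $(\mathbf x,C)$. In an *exchange*, they simultaneously announce finite strings $g_i(\mathbf x_i,S)$ and then discard $S$. We call the exchange *plain* if it does not use $S$. The model of [1] is a plain exchange with fixed lengths.

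Write $g=(g_1,\dots,g_N)$ and $P(\gamma|\mathbf x)=\Pr(g=\gamma\mid\mathbf x)$. For each $\gamma$,
$$P(\gamma|\mathbf x)=\mathbb E_S\prod_i\phi_i(\mathbf x_i,S),\qquad 0\le\phi_i\le1. \tag{1}$$
The same holds for each finite transcript of an interactive protocol that uses $S$.

**Objective.** An exchange *breaks the dependency* if the observations are independent given $(g,C)$. Equivalently,
$$f_j(\mathbf x)P(\gamma|\mathbf x)\ \text{ is a product for every } j \text{ and }\gamma. \tag{2}$$
Each value of $g$ then defines a conditionally independent detection problem. The theory of [2] applies to it, with optimality understood among rules that do not reuse $S$.

Forgetting is essential. If $S$ is conditioned on, or replaced by independent private coins, then $P(\gamma|\cdot)$ is itself a product. Condition (2) then forces $f_j$ to be a product on a rectangle of positive measure.

We measure variable-length exchanges by their joint entropy. If the messages are broadcast in turn, each coded given the earlier ones, their expected total length is at most $H(g|C)+\log M+N$.

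## III. Two Schemes and Equivalence

**Expansions.** An *expansion* of a function $F$ is a countable sum
$$F(\mathbf x)=\sum_t c_t\prod_i\phi_{t,i}(\mathbf x_i),\qquad |\phi_{t,i}|\le1 .$$
Let $\|F\|$ be the infimum of $\sum_t|c_t|$ over all expansions. This is the projective tensor norm. It is countably subadditive and satisfies $\|FG\|\le\|F\|\|G\|$. Call an expansion *light* if $\sum_t|c_t|^p<\infty$ for some $p\in(0,1)$.

Every $[-1,1]$-valued function can be written as $\sum_{s\ge1}2^{-s}\phi_s$ with $\phi_s=\pm1$. We may therefore assume that $\phi_{t,i}=\pm1$ and $c_t>0$. This preserves both $\sum_t|c_t|$ and lightness.

**A variable-length scheme.**

**Lemma 1.** *If $\|F\|<\infty$, there is an exchange $r$ such that $e^{F(\mathbf x)}\Pr(r=\gamma\mid\mathbf x)$ is a product for every $\gamma$. If $F$ has a light expansion, $r$ can be chosen so that $H(r)<\infty$ for every law of $\mathbf x$.*

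*Proof.* A product of $N$ signs equals $-1$ on a union of $2^{N-1}$ disjoint rectangles. Hence, up to an additive constant,
$$F=-\sum_t\tau_t\mathbf 1_{A_t},\qquad A_t=\prod_iA_{t,i},\qquad \tau_t>0,\qquad\sum_t\tau_t<\infty. \tag{3}$$
Use the dither to toss independent coins, where coin $t$ shows heads with probability $1-e^{-\tau_t}$. Almost surely there are finitely many heads. Sensor $i$ announces the list
$$\{t:\ \text{coin } t \text{ shows heads and } \mathbf x_i\notin A_{t,i}\}.$$

Let $r_t$ be the set of sensors that list $t$. Given $\mathbf x$, the $r_t$ are independent. The event $r_t=\emptyset$ has probability $1$ on $A_t$ and $e^{-\tau_t}$ elsewhere. Therefore
$$e^{-\tau_t\mathbf 1_{A_t}(\mathbf x)}\Pr(r_t=I\mid\mathbf x)=
\begin{cases}e^{-\tau_t},&I=\emptyset,\\[2pt]
(1-e^{-\tau_t})\prod_{i\in I}\mathbf 1_{A_{t,i}^c}(\mathbf x_i)\prod_{i\notin I}\mathbf 1_{A_{t,i}}(\mathbf x_i),&I\ne\emptyset.\end{cases}$$
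Both right-hand sides are products. Multiplying over $t$ proves the first claim.

Since $\Pr(r_t\neq\emptyset)\le\tau_t$, we have $H(r_t)\le\tau_t\log(2^Ne/\tau_t)$ whenever $\tau_t\le1$. These bounds are summable for a light expansion. □

**A fixed-length scheme.**

**Lemma 2.** *Let $G=2^{-R}\sum_{w\in\{0,1\}^R}G_w$, where each $G_w$ is a product with $\|G_w-1\|<1/3$. There is an exchange with $R$ bits per sensor such that*
$$G(\mathbf x)P(\gamma|\mathbf x)=2^{-NR}G_{\gamma_1\oplus\dots\oplus\gamma_N}(\mathbf x).$$

*Proof.* Put $L_w=G_w/G$, so that the $L_w$ average to $1$. The geometric series gives $\|1/G\|<3/2$, and hence $\|L_w-L_{w'}\|<1$. Pad a sign expansion with equal amounts of the constants $+1$ and $-1$. This writes each $L_w-L_{w'}$ as $\mathbb E_t\prod_i\phi_{t,i}$, with a random index $t$ and $\phi_{t,i}=\pm1$.

The dither supplies:

- independent uniform $w_0,w_1\in\{0,1\}^R$;
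- a random index $t$ for $L_{w_0}-L_{w_1}$;
- strings $z_1,\dots,z_N$, uniform subject to $\bigoplus_iz_i=w_0$.

Sensor $i$ defines a bit $\sigma_i$ by $(-1)^{\sigma_i}=\phi_{t,i}(\mathbf x_i)$ and sends $z_i\oplus\sigma_i(w_0\oplus w_1)$.

Let $\sigma=\bigoplus_i\sigma_i$. Given $(\mathbf x,w_0,w_1,t)$, the messages are uniform among the $2^{(N-1)R}$ tuples with sum $w_\sigma$. Also $\Pr(\sigma=0\mid\mathbf x,w_0,w_1)=\frac12(1+L_{w_0}-L_{w_1})$. Averaging over the unselected string gives
$$\Pr(\sigma=0,w_0=w\mid\mathbf x)=\Pr(\sigma=1,w_1=w\mid\mathbf x)=2^{-R-1}L_w .$$
Thus $\Pr(w_\sigma=w\mid\mathbf x)=2^{-R}L_w$, and the formula follows. □

**Example.** On $[-1,1]^2$, let each $f_j$ be a positive product times $G=1+x_1x_2/49$. Then
$$G(x_1,x_2)G(y_1,y_2)-G(x_1,y_2)G(y_1,x_2)=(x_1-y_1)(x_2-y_2)/49,$$
so no plain exchange breaks the dependency. However, $G$ is the average of the two products $G_\pm=(1\pm x_1/7)(1\pm x_2/7)$, and $\|G_\pm-1\|\le15/49<1/3$. With a dither, one bit per sensor suffices.

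**Equivalence.** A plain exchange can break the dependency exactly when all the $f_j$ are products on the cells of some grid. The next theorem gives the corresponding criterion with a dither.

**Theorem 1.** *For $N=2$ and positive densities, some exchange breaks the dependency if and only if both of the following hold:*

*(i) $\ln f_1(\mathbf x)=\langle a(\mathbf x_1),b(\mathbf x_2)\rangle$ for measurable maps $a,b$ into $\ell^2$;*

*(ii) there is a grid on whose cells every $f_j/f_1$ is a product.*

We use two published facts.

(F1) *Grothendieck's inequality* [14]. For finitely many vectors $u_k,v_l$ in a Euclidean unit ball, the matrix $(\langle u_k,v_l\rangle)$ is $K_G$ times a convex combination of rank-one sign matrices. Here $K_G$ is an absolute constant.

(F2) *Gluing* [12, Lemma 3.3 and Theorem 3.6]. Suppose countably many rectangles cover $\mathcal X_1\times\mathcal X_2$, and a measurable function has the inner-product form in (i) a.e. on each. Then it has that form a.e. on the whole space.

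*Proof. Sufficiency.* We first bound the norm of $\langle u,v\rangle$ as a function on two unit balls of $\mathbb R^k$. Round coordinates toward zero to multiples of $1/k$, obtaining $\hat u,\hat v$. By (F1), $\|\langle\hat u,\hat v\rangle\|\le K_G$. The remainder $\langle u-\hat u,v\rangle+\langle\hat u,v-\hat v\rangle$ has $2k$ terms of norm at most $1/k$. So the norm is at most $K_G+2$, for every $k$.

Choose $0=k_0<k_1<\cdots$ so that, under $f_1$, the tails of $a$ and $b$ beyond coordinate $k_l$ each have length above $2^{-l}$ with probability at most $2^{-l}$. Call the coordinates in $(k_l,k_{l+1}]$ block $l$. By Borel–Cantelli, for a.e. $\mathbf x_1$, block $l$ of $a(\mathbf x_1)$ has length at most $2^{-l}$ for all large $l$. Set $a=0$ on the exceptional null set.

There is then a finitely supported rational sequence $\bar a(\mathbf x_1)$ such that block $l$ of $a-\bar a$ has length at most $2^{-l}$ for *every* $l\ge0$. Take the first such sequence in a fixed enumeration, and define $\bar b$ in the same way. Then $F=\langle a-\bar a,b-\bar b\rangle$ satisfies
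$$\|F\|\le(K_G+2)\sum_l4^{-l}<\infty .$$

The sensors announce $\bar a$, $\bar b$, their indices in the grid of (ii), and their lists from Lemma 1. Once $\bar a$, $\bar b$ and the indices are fixed, each $f_j$ is a product times $e^F$. Lemma 1 gives (2).

*Necessity of (ii).* Number the possible messages. The map $\mathbf x_1\mapsto(\mathbf 1\{g_1(\mathbf x_1,s)=k\})_{s,k}$ takes values in the separable space $L^2([0,1]\times\mathbb N)$. So $\mathcal X_1$ has a countable measurable partition in which any two points of one part send different messages with probability at most $1/4$. Partition $\mathcal X_2$ likewise.

Let $\mathbf x,\mathbf y$ lie in one cell of this grid. With probability at least $1/2$, the four points $\mathbf x$, $\mathbf y$, $(\mathbf x_1,\mathbf y_2)$, $(\mathbf y_1,\mathbf x_2)$ give the same $g$. Hence some $P(\gamma|\cdot)$ is positive at all four. Dividing (2) for $f_j$ by (2) for $f_1$, we find that $q=f_j/f_1$ satisfies
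$$q(\mathbf x)q(\mathbf y)=q(\mathbf x_1,\mathbf y_2)\,q(\mathbf y_1,\mathbf x_2)$$
for a.e. such pair. Fixing a typical $\mathbf y$ shows that $q$ is a product on the cell.

*Necessity of (i).* Fix $\gamma$. By (1), $P(\gamma|\mathbf x)=\langle\Phi(\mathbf x_1),\Psi(\mathbf x_2)\rangle$ with $\Phi,\Psi$ in the unit ball of $L^2[0,1]$. Take $\Phi_0,\Psi_0$ from a countable dense subset of that ball, and a rational $\eta>0$ with $p:=\langle\Phi_0,\Psi_0\rangle\ge4\eta$. Consider the rectangle
$$\{|\Phi-\Phi_0|\le\eta\}\times\{|\Psi-\Psi_0|\le\eta\}.$$
Every $\mathbf x$ has some $\gamma$ with $P(\gamma|\mathbf x)>0$. So these countably many rectangles, over all $\gamma$, cover the space.

On such a rectangle, $P(\gamma|\mathbf x)=p(1+\langle U,V\rangle)$, where
$$U=\frac{(\Phi-\Phi_0,\ \eta\Phi_0)}{\sqrt{p\eta}},\qquad V=\frac{(\eta\Psi,\ \Psi-\Psi_0)}{\sqrt{p\eta}},\qquad |U|^2,|V|^2\le\tfrac12 .$$
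Thus $P(\gamma|\mathbf x)>0$ there, and
$$\ln(1+\langle U,V\rangle)=\Big\langle\bigoplus_{s\ge1}\tfrac{(-1)^{s-1}}sU^{\otimes s},\ \bigoplus_{s\ge1}V^{\otimes s}\Big\rangle .$$
By (2), $\ln f_1=\ln u_1(\mathbf x_1)+\ln u_2(\mathbf x_2)-\ln P(\gamma|\mathbf x)$ on the rectangle. Each term has inner-product form, and so does their sum. Now apply (F2). □

**Observation.** Condition (ii) marks a limit of the method. The dither cancels dependency that the hypotheses share, but it does not help with dependency in the likelihood ratios. In [1], messages designed for separate hypotheses can be concatenated. Dithered messages in general cannot.

## IV. Gaussian Distributions

Let $f_j=\mathcal N(\mu_j,J_j^{-1})$ with $J_j\succ0$. The *cross blocks* of $J_j$ are those linking two different sensors. When all $J_j$ equal one matrix $J$, with diagonal blocks $J^{(1)},\dots,J^{(N)}$, the dual total correlation is
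$$D=h(\mathbf x|C)-\sum_ih(\mathbf x_i|\mathbf x_{-i},C)=\frac12\log\frac{\prod_i\det J^{(i)}}{\det J}.$$
Here $\mathbf x_{-i}$ denotes the observations of the other sensors.

**Theorem 2.** *(a) A plain exchange can break the dependency if and only if all cross blocks vanish. A dithered exchange can do so if and only if the cross blocks do not depend on $j$.*

*(b) If all $J_j=J$, some exchange breaks the dependency with*
$$H(g|C)\le D+n\log n+8n .$$
*Every discrete $W$ that makes the observations independent given $(W,C)$ has $H(W|C)\ge D$.*

For two scalar sensors, the upper bound is $I(x_1;x_2|C)+18$ bits.

*Proof. Necessity in (a).* Suppose a quadratic polynomial is a sum of single-sensor functions a.e. on a rectangle of positive volume. Its mixed differences $(\mathbf x_i-\mathbf y_i)^\top Q_{ik}(\mathbf x_k-\mathbf y_k)$ then vanish on a set of positive volume. So its cross blocks $Q_{ik}$ vanish.

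For a plain exchange, apply this to $\ln f_j$ on a cell of positive volume. For a dithered exchange, take $\gamma$ of positive probability. By (2), the set $\{P(\gamma|\cdot)>0\}$ is a rectangle up to a null set, and $f_j/f_1$ is a product on it. Apply the same argument to $\ln(f_j/f_1)$.

*Construction.* If all cross blocks vanish, no message is needed. Suppose they do not depend on $j$, and write $J=J_1$. After a linear change of coordinates at each sensor, the diagonal blocks of $J$ are identities. Then $|J_{ab}|\le1$ for all scalar coordinates $a,b$.

Write $\sqrt n\,\mathbf x=\mathbf k+\boldsymbol\xi$ with $\mathbf k\in\mathbb Z^n$ and $\boldsymbol\xi\in[0,1)^n$. Each sensor announces its coordinates of $\mathbf k$. Given $\mathbf k$, every $f_j$ is a product times $e^F$, where
$$F=-\frac1n\sum_{a<b}J_{ab}\,\xi_a\xi_b .$$
This expression does not involve $\mathbf k$, so no sensor has to wait for another.

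Expand $\xi_a=\sum_{s\ge1}2^{-s}\beta_{a,s}$ in binary. Up to single-sensor terms, $F$ has the form (3), with one term for each $t=(a,b,s,s')$ such that $a<b$ and $J_{ab}\ne0$. Its weight is $\tau_t=|J_{ab}|2^{-s-s'}/n$, and
$$A_t=\begin{cases}\{\beta_{a,s}=1,\ \beta_{b,s'}=1\},&J_{ab}>0,\\ \{\beta_{a,s}=1,\ \beta_{b,s'}=0\},&J_{ab}<0.\end{cases}$$
Adding the lists $r$ of Lemma 1 gives (2). This proves (a).

*Cost.* Now let all $J_j=J$. Each $r_t$ has at most three nonempty values, whose total probability is at most $2^{-s-s'}/n$. Hence
$$H(r)\le\frac{n^2}2\sum_{s,s'\ge1}\frac{2^{-s-s'}}n\big(\log(3en)+s+s'\big)=\frac n2\big(\log(3en)+4\big).$$

Let $\mathbf x'$ be a fresh uniform point in the cube indexed by $\mathbf k$. Jensen's inequality gives
$$H(\mathbf k|C)\le\frac n2\log n-\mathbb E\log f_C(\mathbf x').$$
Put $|v|_J^2=v^\top Jv$. Since $J_{aa}=1$, we have $|\mathbf x'-\mathbf x|_J\le\sum_a|x_a'-x_a|\le\sqrt n$. Also $\mathbb E|\mathbf x-\mu_C|_J^2=n$, so $\mathbb E|\mathbf x'-\mu_C|_J^2\le4n$. In these coordinates $D=-\frac12\log\det J$, and therefore
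$$H(\mathbf k|C)\le D+\frac n2\log(2\pi n)+2n\log e .$$
The two bounds add to less than $D+n\log n+8n$.

*Lower bound.* This argument is standard [6]. We may assume $H(W|C)<\infty$. Conditional independence gives
$$h(\mathbf x|W,C)=\sum_ih(\mathbf x_i|\mathbf x_{-i},W,C)\le\sum_ih(\mathbf x_i|\mathbf x_{-i},C).$$
Thus $H(W|C)\ge I(\mathbf x;W|C)\ge D$. □

**Fixed lengths.** We next consider two scalar sensors with $R$ bits each, as in [1, Theorem 3]. The objective of [1] is defined only for plain exchanges, so we measure the residual dependency by
$$\varepsilon(g)=\max_j\sum_\gamma\ \inf_{p\text{ a product}}\ \big\|f_jP(\gamma|\cdot)-p\big\|_{L^1}.$$

**Theorem 3.** *Consider two scalar Gaussian sensors with a common nondegenerate covariance and nonzero correlation. With $R\ge3$ bits per sensor, every plain exchange has $\varepsilon(g)\ge c\,4^{-R}$. Over dithered exchanges,*
$$\exp(-KR\,4^R)\ \le\ \inf_g\varepsilon(g)\ \le\ K\exp(-c\,2^{2R/3}).$$
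*The constants depend only on the means and the covariance.*

*Proof.* Each $f_j$ is a continuous positive product times $e^{\theta x_1x_2}$, with the same $\theta\ne0$.

*Construction.* Let $q=\lfloor R/3\rfloor$, and choose $\delta>0$ with $|\theta|\delta^2=1/64$. Tile an interval centered at zero by $2^q-1$ intervals of length $\delta$. Each sensor uses $q$ bits to name its interval or to declare overflow. Overflow has probability at most $K\exp(-c4^q)$. Let $\xi_i\in[0,1)$ be the relative position of $x_i$ in its interval, with $\xi_i=0$ on overflow.

Let $\chi_1,\dots,\chi_k$ be the $k=4^q-1$ nontrivial characters of $\{0,1\}^{2q}$. With $\pm$ the sign of $\theta$, set
$$G_w=\Big(1+\sum_{s=1}^k\chi_s(w)(\xi_1/8)^s\Big)\Big(1+\sum_{s=1}^k\chi_s(w)\frac{(\pm\xi_2/8)^s}{s!}\Big).$$
Both factors are within $1/7$ of $1$, so $\|G_w-1\|\le15/49$. By orthogonality, the average of the $G_w$ is $G=\sum_{s=0}^kz^s/s!$, where $z=\pm\xi_1\xi_2/64$.

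Apply Lemma 2 with $2q$ further bits. For messages without overflow, $f_jP(\gamma|\cdot)\,Ge^{-z}$ is a product, and $|Ge^{-z}-1|\le64^{-k}$. For the other messages take $p=0$. Hence $\varepsilon(g)\le64^{-k}+K\exp(-c4^q)$.

*Dithered lower bound.* Now put $k=4^R$ and $\eta=1/(k+1)$. Since $\sum_\gamma f_1P(\gamma|\cdot)=f_1$, it suffices to bound $\|f_1-Q\|_{L^1}$ from below for every sum $Q$ of $k$ products.

Consider the points $(y_1+s\eta,\ y_2+s'\eta)$ for $0\le s,s'\le k$. For some shift $\mathbf y\in[0,\eta]^2$, the values of $|f_1-Q|$ at these points sum to at most $\eta^{-2}\|f_1-Q\|_{L^1}$. The matrix of values of $Q$ is singular. So this quantity is at least the smallest singular value of the matrix of values of $f_1$.

Up to diagonal factors bounded away from zero, the latter matrix is Vandermonde with nodes $e^{\theta\eta^2s}$. The nodes are bounded and at least $c\eta^2$ apart. By Lagrange interpolation, the entries of the inverse are at most $(K/\eta^2)^k$ in absolute value. Therefore $\|f_1-Q\|_{L^1}\ge\exp(-Kk\ln k)$.

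*Plain lower bound.* On $[0,1]^2$ we have $f_1\ge c$, so $\min\{1,|\ln(f_1/p)|\}\le K|f_1-p|$. Let $A\times B$ be the part of a cell inside this square, and let $p$ be a product. For $\mathbf x,\mathbf y\in A\times B$, taking the mixed difference of $\ln(f_1/p)$ gives
$$|x_1-y_1||x_2-y_2|\le K\sum_{\text{four corners}}|f_1-p| .$$
This also holds if $p$ vanishes at a corner. Integrating, and using $\iint_{A^2}|x-y|\ge|A|^3/4$, gives $\int_{A\times B}|f_1-p|\ge c|A|^2|B|^2$. By Cauchy–Schwarz, the sum over cells is at least $c\,4^{-R}$. □

## V. A Smoothness Threshold for General Distributions

Let $\mathcal X_i=[0,1]^{n_i}$. Suppose each $f_j$ is a positive product times $e^F$, with the same $F$ for all $j$. Order the sensors so that $n_1$ is largest, and put $d=n-n_1$.

**Definition 1.** *The function $F$ is $\alpha$-smooth if it has a continuous extension, of period $2$ in each coordinate, whose $k$-th differences satisfy $|\Delta_u^kF|\le K|u|^\alpha$ for all $u$ and some integer $k>\alpha$.*

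For noninteger $\alpha$, this is Hölder smoothness of order $\alpha$.

**Theorem 4.** *(a) If $F$ is $\alpha$-smooth with $\alpha>d/2$, an exchange of finite entropy breaks the dependency.*

*(b) There is a $(d/2)$-smooth $F$ for which no exchange breaks the dependency. Nor does any interactive dithered protocol with finite transcripts.*

*Proof of (a).* By Lemma 1, it suffices to find a light expansion. Jackson's theorem [15] gives trigonometric polynomials of degree at most $m$ in each coordinate that are uniformly within $Km^{-\alpha}$ of $F$. Hence $F=\sum_{m=1,2,4,\dots}F_m$, where $F_m$ has degree at most $m$ in each coordinate and $|F_m|\le Km^{-\alpha}$.

Fix $m$, and let $\Gamma$ consist of $3m$ equally spaced points in a period. Let $\mathcal F_m\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|s|/m)_+$, and set $V=(2\mathcal F_{2m}-\mathcal F_m)/(3m)$. The coefficients of $3mV$ equal $1$ for $|s|\le m$, and averaging over $\Gamma$ is exact in degrees below $3m$. Hence $\sum_{z\in\Gamma}|V(y-z)|\le3$ and
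$$F_m(\mathbf x)=\sum_{z\in\Gamma^d}F_m(\mathbf x_1,z)\prod_{a=1}^dV(y_a-z_a), \tag{4}$$
where $y_1,\dots,y_d$ are the coordinates of $\mathbf x_{-1}$.

Draw $\epsilon_1,\dots,\epsilon_d\in\{\pm1\}^\Gamma$ independently, each uniformly from an unbiased four-wise independent family of size polynomial in $m$ [16]. Put $\epsilon_z=\prod_a\epsilon_a(z_a)$. For $Z=\sum_zv_z\epsilon_z$ we have
$$\mathbb EZ^2=|v|^2,\qquad\mathbb EZ^4\le3^d|v|^4.$$
The second bound follows by expansion for $d=1$, and then by induction using Minkowski's inequality. Hölder's inequality now gives $\mathbb E|Z|\ge3^{-d/2}|v|$.

As a function of $v$, $\mathbb E|Z|$ is the support function of the polytope $\{(\mathbb E[\psi(\epsilon)\epsilon_z])_z:|\psi|\le1\}$. So this polytope contains the centered ball of radius $3^{-d/2}$. The vector $(F_m(\mathbf x_1,z))_z$ has length at most $Km^{d/2-\alpha}$. Therefore
$$F_m(\mathbf x_1,z)=Km^{d/2-\alpha}\,\mathbb E[\psi(\mathbf x_1,\epsilon)\epsilon_z],\qquad|\psi|\le1 .$$
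A triangulation of the polytope gives a measurable choice of $\psi$. Substituting in (4),
$$F_m(\mathbf x)=Km^{d/2-\alpha}\,\mathbb E\Big[\psi(\mathbf x_1,\epsilon)\prod_{a=1}^d\sum_{z\in\Gamma}\epsilon_a(z)V(y_a-z)\Big].$$
This is an expansion with polynomially many terms and total weight $O(m^{d/2-\alpha})$. Summing over dyadic $m$ gives $\sum_t|c_t|^p<\infty$ for $p<1$ close enough to $1$. □

*Proof of (b).* We construct $F$ together with linear functionals that tend to zero on every function of the form (1), but not on any restriction of $e^{-F}$ to a rectangle of positive volume.

*One scale.* Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. For $z\in\{0,\dots,m-1\}^n$, let $\psi_z(\mathbf x)=\prod_{a=1}^n\psi(mx_a-z_a)$. For a function $\phi$ of $\mathbf x_1$, let $\omega_m(\phi)$ be the $L^2$ norm of its projection onto the span of the $m^{n_1}$ corresponding bumps in $\mathbf x_1$.

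We have $\omega_m(\phi)\le\|\phi\|_{L^2}$, and $\omega_m(\phi)\to0$ as $m\to\infty$. The limit holds for continuous $\phi$ because the bumps have mean zero, and it extends to $L^2$ by density.

Fix weights $|h_z|\le e$ and take independent uniform signs $\epsilon_z$. We claim that, with probability above $1/2$,
$$\Big|\int\sum_z\epsilon_zh_z\psi_z\prod_i\phi_i\Big|\le Km^{-d/2}\,\omega_m(\phi_1)\quad\text{for all }|\phi_i|\le1, \tag{5}$$
where $K$ depends only on $N$.

To see this, group $z=(\mathbf z_1,\dots,\mathbf z_N)$ by sensor. The integral equals
$$m^{-n_1/2-d}\sum_z\epsilon_zh_z\,v(\mathbf z_1)\prod_{i\ge2}s_i(\mathbf z_i),$$
where $v$ has Euclidean length $\omega_m(\phi_1)$ and $|s_i(\mathbf z_i)|\le1$. At the cost of a factor $2$, it suffices to bound the sum for sign vectors $s_i$ and for $v$ in a $\frac12$-net of the unit sphere. Since $n_1$ is largest, there are at most $(5\cdot2^N)^{m^{n_1}}$ choices. For each choice, the squared coefficients of the $\epsilon_z$ add to at most $e^2m^d$. Hoeffding's inequality and a union bound make all these sums at most $Km^{(d+n_1)/2}$ in absolute value, with probability above $1/2$. This proves the claim.

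*The function $F$.* We choose scales $m_l$ and signs inductively, and set
$$\lambda_l=m_l^{-d/2},\qquad T_l=\sum_z\epsilon_z\psi_z\ \text{ at scale }m_l,\qquad F=\sum_l\lambda_lT_l .$$
Let $B_l=\exp(-\sum_{s<l}\lambda_sT_s)$. Let $\bar B_l$ be the step function equal to $B_l(z/m_l)$ on cube $z$. Take the scales to grow so fast that
$$m_{l+1}\ge(l+1)m_l,\qquad\sum_l\lambda_l\sup|T_l|\le1,\qquad\|B_l-\bar B_l\|\le1/l .$$
The last condition can be met. The function $B_l$ is smooth, periodic, and fixed before $m_l$ is chosen. Expanding it in products of sines and cosines, and telescoping each product, gives $\|B_l-\bar B_l\|=O(1/m_l)$, with a constant depending only on $B_l$.

Choose the signs at scale $m_l$ so that (5) holds both for $h_z=1$ and for $h_z=B_l(z/m_l)$.

For an integer $k>d/2$ we have $|\Delta_u^kT_l|\le K\min\{1,(m_l|u|)^k\}$. The scales grow at least geometrically, so summing gives $|\Delta_u^kF|\le K|u|^{d/2}$. Thus $F$ is $(d/2)$-smooth.

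*The contradiction.* Define $\Lambda_l(G)=\lambda_l^{-1}\int GT_l$. By (5), whenever $|\phi_i|\le1$,
$$\Big|\Lambda_l\Big(\prod_i\phi_i\Big)\Big|\le K\omega_{m_l}(\phi_1),\qquad\Big|\Lambda_l\Big(\bar B_l\prod_i\phi_i\Big)\Big|\le K\omega_{m_l}(\phi_1). \tag{6}$$
In particular, $|\Lambda_l(G)|\le K\|G\|$.

Suppose some transcript $\gamma$ of positive probability satisfies (2), so that $e^FP(\gamma|\cdot)=\prod_iu_i$. Choose $c>0$ such that all the sets $A_i=\{u_i\ge c\}$ have positive volume, and let $A=\prod_iA_i$. Then
$$c^N\mathbf 1_Ae^{-F}=P(\gamma|\cdot)\prod_i\frac{c\,\mathbf 1_{A_i}}{u_i}$$
again has the form (1). By (6) and dominated convergence in $S$, we get $\Lambda_l(\mathbf 1_Ae^{-F})\to0$.

On the other hand, $e^{-F}=B_l(1-\lambda_lT_l)+o(\lambda_l)$ uniformly. Hence
$$\Lambda_l(\mathbf 1_Ae^{-F})=\Lambda_l(\mathbf 1_AB_l)-\int_AB_lT_l^2+o(1).$$
By (6), the first term has absolute value at most $K\omega_{m_l}(\mathbf 1_{A_1})+K/l$, which tends to zero. On the cube, $T_l^2$ is a fixed periodic function of mean one evaluated at $m_l\mathbf x$, so $\int_AT_l^2\to|A|$. Since $B_l\ge1/e$,
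$$\limsup_l\Lambda_l(\mathbf 1_Ae^{-F})\le-|A|/e<0,$$
a contradiction. □

**Observation.** A discrete hidden variable does exist for the densities in (b). The increasing dyadic lower approximations of the continuous function $e^F$ write it as a countable sum of products. The obstruction is that separate sensors cannot generate any such variable. For two scalar sensors, the threshold is Hölder exponent $1/2$.

## References

[1] O. A. Hanna, X. Li, C. Fragouli, and S. Diggavi, "Can we break the dependency in distributed detection?" in *Proc. IEEE ISIT*, 2022.

[2] J. N. Tsitsiklis, "Decentralized detection," in *Advances in Statistical Signal Processing*, vol. 2, 1993.

[3] P. Willett, P. F. Swaszek, and R. S. Blum, "The good, bad and ugly: distributed detection of a known signal in dependent Gaussian noise," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[4] H. Chen, B. Chen, and P. K. Varshney, "A new framework for distributed detection with conditionally dependent observations," *IEEE Trans. Signal Process.*, vol. 60, 2012.

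[5] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," in *Proc. IEEE ISIT*, 2014.

[6] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1601.05875.

[7] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[8] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[10] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

[11] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. ACM STOC*, 1994.

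[12] V. S. Shulman, I. G. Todorov, and L. Turowska, "Closable multipliers," *Integral Equations Operator Theory*, vol. 69, 2011. Numbering follows arXiv:1001.4638.

[13] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press, 1985.

[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[15] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[16] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.
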